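# One ideal quotient suffices for probability tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The odds-ratio equations of a staged tree generate an ideal $I_{\mathcal T}$ which can be smaller than the prime ideal of the model. Duarte and Görgen recover the prime ideal by saturating $I_{\mathcal T}$ at the product $\mathbf p$ of the denominators of the identified conditional probabilities. We show how far this result can be improved. For every staged tree, the single quotient $I_{\mathcal T}:\mathbf p$ is already the prime ideal. The same follows for the local Markov ideal of every discrete Bayesian network without hidden variables. In codimension $c\ge1$, a product of at most $c-1$ denominators can replace $\mathbf p$, and for each $c$ there is a tree for which no polynomial of lower degree can. Deleting factors from $\mathbf p$ may leave the saturation unchanged and yet make its exponent exponential in the number of leaves. Deciding whether $I_{\mathcal T}$ itself is the prime ideal is coNP-hard, even for square-free trees of depth three.

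*Keywords:* Algebraic Statistics; Bayesian Networks; Saturation; Staged Trees

## 1. Introduction

A *staged tree* is a probability tree in which some vertices are required to have the same transition probabilities. Discrete Bayesian networks are a special case. Each transition probability is a ratio of two sums of atomic probabilities, so clearing denominators turns the model assumptions into quadratic equations. Duarte and Görgen (2020) call the ideal $I_{\mathcal T}$ of these quadrics the ideal of model invariants. Their Corollary 7 states that the prime ideal $\ker\varphi$ of the model is the saturation $I_{\mathcal T}:\mathbf p^\infty$, where $\mathbf p$ is the product of the denominators. This extends Theorem 8 of Garcia et al. (2005) on Bayesian networks.

Later work has concentrated on the generators of $\ker\varphi$. For balanced trees this ideal has a Gröbner basis of degree at most two (Ananiadi and Duarte, 2021; Görgen et al., 2022). In general its generators have unbounded degree, already for Bayesian networks, and the ideal of quadrics need not be radical (Garcia et al., 2005). One might therefore expect the saturation to need higher and higher powers of $\mathbf p$. We show that the first power always suffices, and we construct trees which limit any further improvement. We know of no earlier constant bound on this exponent, even for Bayesian networks.

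In Section 2 we fix notation. In Section 3 we prove that $\ker\varphi=I_{\mathcal T}:\mathbf p$, and that in codimension $c\ge1$ a polynomial of degree at most $c-1$ can replace $\mathbf p$. The proof lifts the quadrics to a system whose Newton polytopes span independent directions. We then use the Koszul complex on a toric variety, as in the sparse Nullstellensätze of Tuitman (2011) and Wulcan (2011), with a rational shift of the polytopes as in Canny and Emiris (2000).

Section 4 contains three lower bounds. The degree $c-1$ is optimal. A binary stage with $m$ vertices can require the power $m-1$ of a denominator chosen from it. A divisor of $\mathbf p$ which gives the same saturation can require an exponential power. In Section 5 we show that deciding whether $I_{\mathcal T}=\ker\varphi$ is coNP-hard. We close with open questions in Section 6.

For toric varieties we refer to Cox et al. (2011), and for determinantal rings to Bruns and Vetter (1988).

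## 2. Staged tree models

Let $\mathcal T$ be a finite tree with root $o$ and leaves $1,\dots,n$. Its inner vertices are partitioned into *stages*. We write $s(v)$ for the stage of $v$, and $v\sim w$ if $s(v)=s(w)$. A stage $s$ has $m_s$ vertices. Each of them has $k_s\ge2$ outgoing edges, labelled $\theta_{s,1},\dots,\theta_{s,k_s}$. The child of $v$ along its $j$-th edge is $v_j$, and $\theta(v,w)$ is the label of the edge $(v,w)$.

A stage is *shared* if $m_s\ge2$ and *binary* if $k_s=2$. The tree is *square-free* if no root-to-leaf path meets a stage twice.

Let $\mathbb R[p]=\mathbb R[p_1,\dots,p_n]$, and let $p_{[v]}$ be the sum of the $p_i$ over the leaves at or below $v$. We use the homogeneous parametrisation
$$\varphi:\mathbb R[p]\to\mathbb R[\Theta,t]\big/\big\langle \textstyle\sum_j\theta_{s,j}-1 \mid s\text{ a stage}\big\rangle,\qquad p_i\mapsto t\prod_{e\in E(o\to i)}\theta(e).$$
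The target is a polynomial ring, so $\ker\varphi$ is prime. The image of $p_{[v]}$ is $t$ times the product of the labels from $o$ to $v$. Hence $p_{[v]}\notin\ker\varphi$, and every label is a ratio of two such images. The model thus has dimension $\sum_s(k_s-1)$. Since $n-1=\sum_s m_s(k_s-1)$, its codimension is
$$c=\sum_s(m_s-1)(k_s-1).$$

Following Duarte and Görgen, we consider the ideals generated by the *odds-ratio differences* and the *path differences*:
$$I_{\mathcal T}=\langle p_{[v]}p_{[w_j]}-p_{[v_j]}p_{[w]}\mid v\sim w\rangle,\qquad I_{\rm paths}=\langle p_{[v_i]}p_{[w_j]}-p_{[v_j]}p_{[w_i]}\mid v\sim w\rangle .$$
Summing over $i$ and applying $\varphi$ shows that $I_{\mathcal T}\subseteq I_{\rm paths}\subseteq\ker\varphi$. For a binary stage, the two kinds of differences generate the same ideal.

The *denominators* of a shared stage $s$ are the forms $p_{[v]}$ with $v\in s$. We let $\mathbf p$ be the product of all denominators, each taken once.

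**Lemma 1.** *The product of a denominator and a path difference of the same stage lies in $I_{\mathcal T}$.*

*Proof.* For $u\sim v\sim w$ we have, modulo $I_{\mathcal T}$,
$$p_{[u]}p_{[v_i]}p_{[w_j]}\equiv p_{[u_i]}p_{[v]}p_{[w_j]}\equiv p_{[u_i]}p_{[v_j]}p_{[w]}\equiv p_{[u]}p_{[v_j]}p_{[w_i]}.\qquad\square$$

We call $f\in\mathbb R[p]$ a *multiplier* if $f\notin\ker\varphi$ and $f\cdot\ker\varphi\subseteq I_{\mathcal T}$. Because $\ker\varphi$ is prime, every multiplier satisfies $I_{\mathcal T}:f=\ker\varphi$. Zero sets $\mathrm V(\cdot)$ are always taken over $\mathbb C$.

## 3. From saturation to a single quotient

### 3.1. Division with Newton polytopes

Call nonzero polynomials $f_1,\dots,f_\nu$ *independent* if the linear spaces $L_1,\dots,L_\nu$ parallel to the affine hulls of their Newton polytopes form a direct sum. For a vector $a$, we take $\lfloor a\rfloor$ coordinatewise.

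**Proposition 2.** *Let $f_1,\dots,f_\nu\in\mathbb R[x_1,\dots,x_N]$ be independent, with Newton polytopes $\Delta_1,\dots,\Delta_\nu$. Let $a$ be a rational point of $\Delta_1+\dots+\Delta_\nu$. If a polynomial $g$ lies in the ideal generated by the $f_i$ in the Laurent ring, then $x^{\lfloor a\rfloor}g$ lies in the ideal they generate in the polynomial ring.*

*Proof.* We may assume $g\neq0$. We work over $\mathbb C$ and take real parts at the end. Let $Q$ be the Newton polytope of $g$ translated by $-a$. Choose a smooth complete toric variety $X$ whose fan refines the normal fans of $Q$ and of all $\Delta_i$.

For a Minkowski sum $\Pi$ of some of these polytopes, put
$$D_\Pi=-\sum_\varrho\min_{m\in\Pi}\langle m,u_\varrho\rangle\, D_\varrho,$$
where $u_\varrho$ runs through the primitive ray generators. This $\mathbb Q$-divisor is additive in $\Pi$. The sections of $\mathcal O(\lfloor D_\Pi\rfloor)$ are the Laurent polynomials supported in $\Pi$, and
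$$H^j\big(X,\mathcal O(\lfloor D_\Pi\rfloor)\big)=0\qquad\text{for }j>0.\tag{1}$$
For a lattice polytope, (1) is Demazure vanishing (Cox et al., 2011, Theorem 9.2.3). In general, choose $l$ such that $l\Pi$ is a lattice polytope. Then $\mathcal O(\lfloor D_\Pi\rfloor)$ is a direct summand of the pushforward of $\mathcal O(D_{l\Pi})$ under the finite $l$-th power map of $X$, and (1) follows.

Regard $f_i$ as a section of $\mathcal O(D_{\Delta_i})$, and let $Z\subseteq X$ be the common zero scheme. Consider the orbit $O(\sigma)$ of a cone $\sigma$. There $f_i$ restricts to the sum of its terms on a face of $\Delta_i$, divided by the monomial at a vertex of that face. This is a nonzero element of the group algebra of $L_i\cap\sigma^\perp\cap\mathbb Z^N$.

These lattices form a direct sum, so $O(\sigma)$ maps onto the product of the corresponding tori by a group homomorphism. The set $Z\cap O(\sigma)$ is the preimage of a product of $\nu$ sets, each empty or a hypersurface. It is therefore empty or of codimension $\nu$ in $O(\sigma)$.

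Every component of $Z$ has codimension at most $\nu$ in $X$. Hence every component has codimension exactly $\nu$ and meets the dense torus. As $X$ is smooth, the Koszul complex of the $f_i$ resolves $\mathcal O_Z$, and $Z$ has no embedded components.

Put $D=\lfloor D_Q\rfloor+\sum_iD_{\Delta_i}$. Since $a\in\sum_i\Delta_i$, the polynomial $g$ is a section of $\mathcal O(D)$. Its restriction to $Z$ is zero on the dense torus, and hence zero on $Z$. The Koszul complex twisted by $D$ consists of direct sums of the sheaves
$$\mathcal O\Big(D-\sum_{i\in J}D_{\Delta_i}\Big)=\mathcal O\Big(\big\lfloor D_{Q+\sum_{i\notin J}\Delta_i}\big\rfloor\Big),\qquad J\subseteq\{1,\dots,\nu\}.$$
By (1), the resulting resolution of $\mathcal I_Z(D)$ stays exact on global sections. Thus $g=\sum_i g_if_i$ with $g_i$ supported in
$$Q+\sum_{j\ne i}\Delta_j\subseteq-a+\mathbb R_{\ge0}^N.$$
An integer vector which is at least $-a$ is at least $-\lfloor a\rfloor$. So every $x^{\lfloor a\rfloor}g_i$ is a polynomial. $\square$

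### 3.2. Lifting the odds-ratio equations

The generators of $I_{\mathcal T}$ are usually not independent, so we replace them by another system. Let $C$ be the polynomial ring in the labels $\theta_{s,j}$, a variable $z_s$ for every stage, and a variable $r_v$ for every vertex in a shared stage. For the other inner vertices put $r_v=1$. For inner vertices $v$ and edges $(v,w)$ define
$$\rho_v=r_vz_{s(v)},\qquad \eta_w=r_v\,\theta(v,w).$$
Let $K\subseteq C$ be generated by
$$h_s=z_s-\sum_j\theta_{s,j}\quad(s\text{ a stage}),\qquad b_w=\rho_w-\eta_w\quad(w\ne o\text{ inner}).$$

We specify a point in the sum of their Newton polytopes by weights. Choose rational numbers $\alpha_v\in[0,1]$ for the inner vertices, with $\alpha_o=1$. For every stage $s$, choose a rational probability distribution $\mu$ on $\{z_s,\theta_{s,1},\dots,\theta_{s,k_s}\}$. Weight the terms of $h_s$ by $\mu$, and the terms $\rho_w,\eta_w$ of $b_w$ by $1-\alpha_w,\alpha_w$. The resulting point $a$ has coordinates
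$$\begin{aligned}
a(r_v)&=1-\alpha_v+\sum_{w\text{ an inner child of }v}\alpha_w,\\
a(z_s)&=m_s-\sum_{v\in s}\alpha_v+\mu(z_s),\\
a(\theta)&=\mu(\theta)+\sum_{w\text{ inner with incoming label }\theta}\alpha_w .
\end{aligned}\tag{2}$$

**Lemma 3.** *Let $u_1,\dots,u_e$ be inner vertices, not necessarily distinct. If the monomial of $C$ with exponent $\lfloor a\rfloor$ divides $\rho_{u_1}\cdots\rho_{u_e}$, then*
$$p_{[u_1]}\cdots p_{[u_e]}\cdot\ker\varphi\subseteq I_{\rm paths}.$$

*Proof.* We first check that the generators of $K$ are independent. The Laurent monomials $\theta_{s,j}/z_s$ and $\rho_v$ are multiplicatively independent. Indeed, each label occurs in only one of them, and each $\rho_v$ contains a variable occurring in no other $\rho_u$. The directions of $h_s$ are the exponents of the $\theta_{s,j}/z_s$. Modulo these, the direction of $b_w$ is the exponent of $\rho_w/\rho_v$, where $v$ is the parent of $w$. Since $\mathcal T$ is a tree, all these directions are linearly independent.

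Let $g\in\ker\varphi$, and put $G=g(\eta_1,\dots,\eta_n)$. Let $\Lambda$ be the Laurent ring of $C$. The rules $t\mapsto\rho_o$ and $\theta_{s,j}\mapsto\theta_{s,j}/z_s$ define a homomorphism $\psi$ from the target of $\varphi$ to $\Lambda/K\Lambda$. We have $\eta_w=\rho_v\theta(v,w)/z_{s(v)}$, and $\rho_w\equiv\eta_w$ for inner $w\neq o$. Induction along paths gives $\psi\varphi(p_i)=\eta_i$. Hence $G\in K\Lambda$, and Proposition 2 gives
$$\rho_{u_1}\cdots\rho_{u_e}G\in K.\tag{3}$$

It remains to return to $\mathbb R[p]$. Grade $C$ by the free abelian group on the shared stages. For a shared stage $s$, give $z_s$ and $\theta_{s,j}$ degree $s$, and give $r_v$ degree $-s$ for $v\in s$. All other variables have degree zero. The degree-zero part $C_0$ is a tensor product of Segre rings, one for each stage $s$. That ring is generated by the entries of the matrix with rows
$$(\rho_v,\eta_{v_1},\dots,\eta_{v_{k_s}}),\qquad v\in s,$$
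and its relations are generated by the $2\times2$ minors. Therefore
$$\pi:C_0\to\mathbb R[p]/I_{\rm paths},\qquad\rho_v\mapsto p_{[v]},\quad\eta_w\mapsto p_{[w]}$$
is well defined.

Every monomial of degree $-s$ is divisible by some $r_v$ with $v\in s$. So the ideal $K\cap C_0$ of $C_0$ is generated by the $b_w$ and the elements $r_vh_{s(v)}=\rho_v-\sum_j\eta_{v_j}$. All of these lie in $\ker\pi$. Since $G\in C_0$ and $\pi(G)=g$, applying $\pi$ to (3) proves the claim. $\square$

### 3.3. Explicit multipliers

We now obtain the main result by choosing weights that decrease quickly down the tree.

**Theorem 4.** *Let $\mathcal T$ be any staged tree. From every shared stage $s$ choose $m_s-1$ denominators, with repetitions allowed, and let $f$ be the product of all of them. Then*
$$f\cdot\ker\varphi\subseteq I_{\rm paths}.$$
*Multiplying $f$ by one further denominator from each non-binary shared stage gives a multiplier.*

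*Proof.* Let $|v|$ be the depth of $v$. Take $\alpha_v=\varepsilon^{|v|}$ for a small rational $\varepsilon>0$, and take $\mu(z_s)=0$ and $\mu(\theta_{s,j})=1/k_s$. By (2),
$$a(r_v)=1-\varepsilon^{|v|}+O(\varepsilon^{|v|+1})<1,\qquad a(z_s)<m_s,\qquad a(\theta)\le\tfrac12+O(\varepsilon)<1.$$
So the monomial with exponent $\lfloor a\rfloor$ divides $\prod_sz_s^{m_s-1}$, and Lemma 3 gives the first claim. The second follows from Lemma 1. $\square$

The next statement sharpens Corollaries 7 and 8 of Duarte and Görgen (2020).

**Corollary 5.** *For every staged tree,*
$$\ker\varphi=I_{\mathcal T}:\mathbf p\qquad\text{and}\qquad I_{\mathcal T}=\ker\varphi\cap\big(I_{\mathcal T}+\langle\mathbf p\rangle\big).$$

*Proof.* The product $\mathbf p$ has $m_s$ factors from each shared stage, so it is a multiplier. If $g+h\mathbf p\in\ker\varphi$ with $g\in I_{\mathcal T}$, then $h\in\ker\varphi$, and so $h\mathbf p\in I_{\mathcal T}$. $\square$

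Now take a discrete Bayesian network $G$ without hidden variables, and order its variables topologically. Its staged tree has the assignments to initial segments of the variables as vertices. Two vertices of depth $i-1$ share a stage if they agree on the parents of $X_i$.

**Corollary 6.** *The local and global Markov ideals of $G$ satisfy*
$$I_{{\rm local}(G)}:\mathbf p=I_{{\rm global}(G)}:\mathbf p=\ker\varphi .$$

*Proof.* The path differences are the $2\times2$ minors stating that $X_i$ is independent of its other predecessors given its parents. Predecessors are non-descendants. By bilinearity, each such minor is therefore a sum of minors from the local Markov property. Thus $I_{\rm paths}\subseteq I_{{\rm local}(G)}\subseteq I_{{\rm global}(G)}\subseteq\ker\varphi$, and Corollary 5 applies. $\square$

The product of marginals in Theorem 8 of Garcia et al. (2005) is a multiple of $\mathbf p$. So the saturation exponent in that theorem is also at most one.

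A second choice of weights saves one more factor.

**Theorem 7.** *Every staged tree of codimension $c\ge1$ has a multiplier which is a product of at most $c-1$ denominators.*

*Proof.* Let $B$ be a minimal set of inner vertices which is closed under taking ancestors and contains distinct vertices $v\sim w$. Call their stage $s^*$. Then $B$ is the union of the paths from $o$ to $v$ and to $w$. By minimality, no other pair in $B$ shares a stage. At most one vertex $b$ has two children in $B$, and it does not lie in $s^*$.

Put $\alpha_u=\frac34+\varepsilon^{|u|}$ for $u\in B\setminus\{o\}$, and $\alpha_u=\varepsilon^{|u|}$ for all other inner vertices. For small $\varepsilon$, formula (2) gives $a(r_u)<1$ for $u\ne b$. If $r_b$ is a variable, then $a(r_b)\le\frac74+O(\varepsilon)<2$. We choose $\mu$ in three cases.

* If $s$ does not meet $B$, choose $\mu$ as in Theorem 4. Then $a(z_s)<m_s$ and $a(\theta_{s,j})<1$.
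* If $s$ meets $B$ in one vertex, put $\mu(z_s)=\frac34$ and $\mu(\theta_{s,j})=\frac1{4k_s}$. Then $a(z_s)<m_s$ and $a(\theta_{s,j})\le\frac78+O(\varepsilon)$.
* For $s^*$, at most one edge inside $B$ leaves $v$ or $w$. Choose a label $\theta^*$ of $s^*$ which is not on such an edge, and put $\mu(z_{s^*})=\mu(\theta^*)=\frac12$. Then $a(z_{s^*})<m_{s^*}-1$ and $a(\theta_{s^*,j})\le\frac34+O(\varepsilon)$.

The monomial with exponent $\lfloor a\rfloor$ therefore divides
$$r_b\,z_{s^*}^{m_{s^*}-2}\prod_{s\ne s^*}z_s^{m_s-1},$$
where $r_b$ is omitted if $b$ does not exist.

Choose $m_{s^*}-2$ denominators from $s^*$ and $m_s-1$ from every other shared stage. Include $p_{[b]}$ among them if $b$ lies in a shared stage. By Lemma 3 their product multiplies $\ker\varphi$ into $I_{\rm paths}$. By Lemma 1, one further denominator from each non-binary shared stage makes it a multiplier. For such stages $m_s\le(m_s-1)(k_s-1)$, so the total degree is at most $c-1$. $\square$

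**Example 8.** The cell-culture tree $\mathcal T_{>0}$ in Section 6 of Duarte and Görgen (2020) has codimension three. Its ideal $I_{\mathcal T}$ is generated by the three minors on adjacent columns of
$$\begin{pmatrix}p_7&p_1+p_2+p_3&p_2+p_3&p_2\\ p_8&p_4+p_5+p_6&p_5+p_6&p_5\end{pmatrix},$$
and $\ker\varphi$ is generated by all six minors. Theorem 7 gives the multiplier $(p_1+p_2+p_3)(p_2+p_3)$.

## 4. Lower bounds

All our examples come from one construction. Given nonempty words $W_1,\dots,W_L$ with $L\ge2$, define $\mathcal T(W_1,\dots,W_L)$ as follows. The root has $L$ children and forms a stage by itself. The $\ell$-th child begins a path $(\ell,0),(\ell,1),\dots,(\ell,|W_\ell|)$ which ends in a leaf. The vertex $(\ell,i-1)$ lies in a binary stage named by the $i$-th letter of $W_\ell$. Its first child is $(\ell,i)$ and its second child is a leaf.

This tree has $\sum_\ell(|W_\ell|+1)$ leaves, and the forms $q_{\ell,i}=p_{[(\ell,i)]}$ are linear coordinates. For a letter $x$, let $M_x$ be the matrix with a column $(q_{\ell,i-1},q_{\ell,i})^{\top}$ for each occurrence of $x$ as the $i$-th letter of a word $W_\ell$. Then $I_{\mathcal T}=I_{\rm paths}$ is generated by the $2\times2$ minors of the matrices $M_x$. Identifying each letter with the first label of its stage, we have
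$$\varphi(q_{\ell,i})=\varphi(q_{\ell,0})\cdot(\text{product of the first }i\text{ letters of }W_\ell).$$

### 4.1. The degree of a multiplier

If $f\in\ker\varphi$, then $I_{\mathcal T}:f$ contains $\mathbf p$. So the multipliers are exactly the polynomials with $I_{\mathcal T}:f=\ker\varphi$. Their least degree is known in commutative algebra as the local v-number of $I_{\mathcal T}$ at $\ker\varphi$.

The tree in the next proof has as $I_{\mathcal T}$ the ideal of adjacent minors studied by Diaconis et al. (1998). Its local v-number is a special case of Ambhore et al. (2023, Theorem 3.6). We include a short argument.

**Theorem 9.** *For every $c\ge1$ there is a square-free staged tree of codimension $c$ with no multiplier of degree less than $c-1$. Thus the bound in Theorem 7 is attained for every $c$.*

*Proof.* Take $\mathcal T(W,W)$, where $W$ consists of $c$ distinct letters. Then $\ker\varphi$ is the ideal of $2\times2$ minors of the $2\times(c+1)$ matrix $(q_{\ell,i})$, and $I_{\mathcal T}$ is generated by the adjacent ones. Both ideals are homogeneous in each column. So every multiplier has a multihomogeneous component $f$ which is again a multiplier.

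Suppose that $f$ does not involve column $i$, where $1\le i\le c-1$. Let $Y$ be the set of matrices whose $i$-th column is zero and whose blocks to the left and right of it each have rank at most one. This set is irreducible. It is contained in $\mathrm V(I_{\mathcal T})$ but not in $\mathrm V(\ker\varphi)$, so $f$ vanishes on $Y$.

Setting column $i$ of a rank-one matrix to zero gives a point of $Y$ and does not change the value of $f$. Hence $f\in\ker\varphi$, a contradiction. So $f$ has positive degree in each of $c-1$ columns. $\square$

### 4.2. The exponent of a stage

To bound exponents from below, we map $\mathbb R[p]/I_{\mathcal T}$ to a ring with nilpotents. Give each letter an integer weight. The *height* $\operatorname{ht}(\ell,i)$ is the total weight of the first $i$ letters of $W_\ell$.

**Lemma 10.** *Suppose that all heights are nonnegative and that $(\ell_0,i_0)$ has height $H\ge1$. Define $\chi:\mathbb R[p]\to\mathbb R[\tau]/\langle\tau^H\rangle$ by*
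$$\chi(q_{\ell,i})=\begin{cases}2\tau^{\operatorname{ht}(\ell,i)}&\text{if }\ell=\ell_0\text{ and }i>i_0,\\ \tau^{\operatorname{ht}(\ell,i)}&\text{otherwise.}\end{cases}$$
*Then $\chi(I_{\mathcal T})=0$.*

*Proof.* Note that $\chi(q_{\ell_0,i_0})=\tau^H=0=2\tau^H$. Let $x$ be a letter of weight $\omega$. If $\omega\ge0$, every column of $\chi(M_x)$ is a multiple of $(1,\tau^\omega)^\top$. If $\omega<0$, every column is a multiple of $(\tau^{-\omega},1)^\top$. In both cases the minors vanish. $\square$

Garcia et al. (2005) observe that one marginal for each parent configuration suffices for their saturation. In a staged tree this corresponds to one denominator from each shared stage. Theorem 4 shows that the power $m_s-1$ of this denominator suffices for a binary stage. This exponent is optimal.

**Theorem 11.** *For every $m\ge2$ there is a staged tree with exactly two shared stages, both binary with $m$ vertices, and with denominators $A$ and $B$ from these two stages, such that $A^NB^e$ is not a multiplier for any $N\ge0$ and $e<m-1$.*

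*Proof.* Take $\mathcal T(x^{m-1}y^{m-1},\,xy)$ with $A=q_{2,0}$ and $B=q_{2,1}$. The binomial
$$g=q_{1,0}\,q_{2,2}^{\,m-1}-q_{1,2m-2}\,q_{2,0}^{\,m-1}$$
lies in $\ker\varphi$. Give $x$ weight $1$ and $y$ weight $-1$. Apply Lemma 10 at the vertex $(1,m-1)$, which has height $m-1$. Then $\chi(A^NB^eg)=-\tau^e$, which is nonzero for $e<m-1$. $\square$

### 4.3. Omitting stages

Sometimes whole stages can be left out of $\mathbf p$ without changing the saturation. The exponent can then jump from one to an exponential function of the size of the tree.

**Theorem 12.** *For every $h\ge1$ there are a square-free staged tree with $13h+8$ leaves and a divisor $f$ of $\mathbf p$ such that*
$$I_{\mathcal T}:f^\infty=\ker\varphi,\qquad\text{but}\qquad I_{\mathcal T}:f^e\ne\ker\varphi\quad\text{for all }e<2^h.$$
*Moreover, some $F\in\sqrt{I_{\mathcal T}}$ satisfies $F^e\notin I_{\mathcal T}$ for all $e<2^h$.*

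*Proof.* We imitate the repeated powering in the classical lower bounds for the Nullstellensatz. For $0\le i<h$ take the three words
$$x_iy_iz,\qquad x_i'y_iz,\qquad x_ix_i'y_{i+1}z,$$
and add two copies of $x_hy_hz$. Number the words so that $W_1=x_0y_0z$ and $W_{L-1}=W_L=x_hy_hz$. The tree is square-free and has $13h+8$ leaves, and every letter names a shared stage. Put
$$A_\ell=q_{\ell,0},\qquad B_\ell=q_{\ell,|W_\ell|-1},\qquad f=q_{1,1}\prod_\ell A_\ell B_\ell .$$
Then $f$ divides $\mathbf p$.

Consider a point of $\mathrm V(I_{\mathcal T})$ with $f\ne0$. Each letter $x$ among the $x_i,x_i'$ begins a word. So all columns of $M_x$ are multiples of one vector $(1,\xi_x)^\top$. Each letter $y_i$ directly precedes $z$. So all columns of $M_{y_i}$ are multiples of one vector $(\zeta_i,1)^\top$.

Reading along the words shows that, up to nonzero factors $A_\ell/B_\ell$,
$$\xi_{x_i}=\zeta_i\quad(i\le h),\qquad \xi_{x_i'}=\zeta_i\quad\text{and}\quad\xi_{x_i}\xi_{x_i'}=\zeta_{i+1}\quad(i<h).$$
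Since $q_{1,1}=A_1\xi_{x_0}\ne0$, induction shows that every $\xi_x$ is nonzero. Every denominator is either some $B_\ell$ or some $A_\ell$ times a product of the $\xi_x$. Hence $\mathbf p\ne0$ at this point.

By the Nullstellensatz, some power $f^N$ lies in $I_{\mathcal T}+\langle\mathbf p\rangle$. By Corollary 5 this power is a multiplier, so $I_{\mathcal T}:f^\infty=\ker\varphi$.

Now give $x_i$ and $x_i'$ weight $2^i$, give $y_i$ weight $-2^i$, and give $z$ weight $0$. Apply Lemma 10 at $(L,1)$, which has height $2^h$. The quadric $g=A_{L-1}B_L-A_LB_{L-1}$ lies in $\ker\varphi$, and
$$\chi(g)=1,\qquad\chi(f)=2\tau .$$
So neither $f^eg$ nor $(fg)^e$ lies in $I_{\mathcal T}$ for $e<2^h$. Finally, $F=fg$ lies in $\sqrt{I_{\mathcal T}}$ because $f^Ng\in I_{\mathcal T}$. $\square$

For an ideal generated in degree at most three in $n$ variables, the $3^n$-th power of any element of the radical lies in the ideal (Kollár, 1988). So the largest nilpotency index of an element of $\mathbb R[p]/I_{\mathcal T}$, over trees with at most $n$ leaves, is $2^{\Theta(n)}$. Corollary 5 holds even though $I_{\mathcal T}$ can be this far from radical.

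## 5. Deciding whether a quotient is needed

Duarte and Görgen conjectured that $\ker\varphi$ equals the ideal $I_{\rm mpaths}$ generated by maximally extended path differences (their Conjecture 16). This fails in general, because $\ker\varphi$ need not be generated by quadrics. One could still hope for an easily checked criterion for this equality, or for $I_{\mathcal T}=\ker\varphi$. We show that both questions are hard.

Let $D$ be a directed graph with $r$ vertices and $L\ge2$ arcs, without loops, parallel arcs or isolated vertices. Let $\mathcal T_D$ be the tree with one word $xy$ for each arc $x\to y$. It is square-free and has depth three. An *antidirected cycle* in $D$ consists of distinct vertices $x_1,y_1,\dots,x_k,y_k$ with $k\ge2$, together with arcs $x_i\to y_i$ and $x_{i+1}\to y_i$, where indices are taken modulo $k$.

**Proposition 13.** *For $\mathcal T=\mathcal T_D$, we have $I_{\mathcal T}=\ker\varphi$ if and only if $D$ has no antidirected cycle.*

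*Proof.* Suppose there is such a cycle, with arcs $\ell_i=(x_i\to y_i)$ and $\ell_i'=(x_{i+1}\to y_i)$. Then
$$g=\prod_iq_{\ell_i,0}\,q_{\ell_i',2}-\prod_iq_{\ell_i,2}\,q_{\ell_i',0}$$
lies in $\ker\varphi$. Set all coordinates not occurring in $g$ to zero. Every $M_x$ then has a zero row, so $I_{\mathcal T}$ maps to zero while $g$ does not. Hence $g\notin I_{\mathcal T}$.

Now suppose there is no such cycle. Let $S$ be the tensor product, over all letters $x$, of the coordinate rings of $2\times m_x$ matrices of rank at most one. It is Cohen–Macaulay of dimension $\sum_x(m_x+1)=2L+r$. The ring $\mathbb R[p]/I_{\mathcal T}$ is the quotient of $S$ by $L$ linear forms, which identify the two occurrences of each $q_{\ell,1}$. So every component of $\mathrm V(I_{\mathcal T})$ has dimension at least $L+r$.

A point $q$ lies in $\mathrm V(I_{\mathcal T})$ exactly when there are $\lambda_x\in\mathbb P^1$ such that the columns of each $M_x$ lie on the line $\lambda_x$. For fixed $\lambda$, this imposes two linear conditions on the three coordinates of an arc $x\to y$. They are independent unless $\lambda_x=(1:0)$ and $\lambda_y=(0:1)$, in which case they have rank one.

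Fix the sets $P=\{x\mid\lambda_x=(1:0)\}$ and $N=\{y\mid\lambda_y=(0:1)\}$. The corresponding pairs $(\lambda,q)$ form an irreducible variety of dimension
$$r-|P|-|N|+L+e(P,N),$$
where $e(P,N)$ counts the arcs from $P$ to $N$. These arcs form a forest, because a cycle among them would be antidirected. So the dimension is less than $L+r$ unless $P=N=\emptyset$.

It follows that $\mathrm V(I_{\mathcal T})$ is irreducible of dimension $L+r$. The $L$ linear forms are then a regular sequence on $S$, so $\mathbb R[p]/I_{\mathcal T}$ is Cohen–Macaulay and $I_{\mathcal T}$ is primary. Since $\mathbf p\cdot\ker\varphi\subseteq I_{\mathcal T}$ and $\mathbf p\notin\sqrt{I_{\mathcal T}}$, we conclude that $I_{\mathcal T}=\ker\varphi$. $\square$

The reduction below adapts the one for paths avoiding forbidden pairs (Gabow et al., 1976).

**Theorem 14.** *It is coNP-hard to decide whether $I_{\mathcal T}=\ker\varphi$, and also whether $I_{\rm mpaths}=\ker\varphi$, even for square-free staged trees of depth three.*

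*Proof.* In $\mathcal T_D$, the second children $v_2,w_2$ of distinct vertices $v\sim w$ are leaves. So their path difference can only be extended by equally labelled edges below $v_1$ and $w_1$. This would require $v_1\sim w_1$, and hence parallel arcs in $D$. Thus $I_{\rm mpaths}=I_{\mathcal T}$. By Proposition 13, it suffices to reduce satisfiability to the existence of an antidirected cycle.

Take a formula in conjunctive normal form with $k\ge2$ nonempty clauses and $\beta$ occurrences of literals. Form a graph $\Gamma$ with junctions $j_1,\dots,j_k$, indexed cyclically. For each literal of clause $i$, join $j_i$ to $j_{i+1}$ by a new path of length $2\beta$, called a *branch*. Orient every edge from its even position on the branch to its odd position. Each vertex is then a source or a sink.

Say that two branches *conflict* if they belong to the same clause or carry complementary literals. For each conflicting pair, identify an interior source of one branch with an interior sink of the other, using no vertex twice. The branches are long enough for this. The resulting directed graph $D$ has polynomial size and has no loops or parallel arcs.

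The antidirected cycles of $D$ correspond to the cycles of $\Gamma$ containing no identified pair. A cycle of $\Gamma$ is a union of whole branches, so this means that it contains no two conflicting branches. Such a cycle consists of exactly one branch from each clause, with no two literals complementary. It exists if and only if the formula is satisfiable. $\square$

## 6. Discussion

The saturation which recovers the prime ideal of a staged tree model is always complete after one quotient by $\mathbf p$. In codimension $c\ge1$, the worst-case least degree of a multiplier is exactly $c-1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion recognises the trees that need no quotient.

Two questions remain open. First, Theorem 11 shows that the exponent $m_s-1$ is optimal for binary stages, but its trees are not square-free when $m\ge3$. We do not know the optimal exponent for square-free trees, nor whether the extra denominator for non-binary stages is ever needed.

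Second, the trees of Theorem 9 have dimension $c+1$, whereas the codimension of a Bayesian network is often exponential in its dimension. It would be useful to know whether every square-free staged tree has a multiplier whose degree is polynomial in the dimension of its model.
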